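# The Price of Drifting Error Rates in Online Learning from Peer Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to follow the best of $N$ experts when outcomes are never revealed. Feedback comes from $k\ge3$ conditionally independent groups of peers whose unknown error rates drift. Rates that move by $\delta$ per round can be tracked only to accuracy $\delta^{1/3}$, and a plug-in analysis pays this error in every round. We show that drift costs much less. For fixed $k$ and error rates bounded away from $1/2$, the minimax regret is of order $\sqrt{T\ln N}+T\delta^{\lfloor k/2\rfloor}$ when the rates are fixed in advance. One algorithm attains this without knowing $\delta$, and more generally pays only the $\lfloor k/2\rfloor$-th power variation of the rates. When the rates may react to past answers, the minimax regret is of order $\sqrt{T\ln N}+T\delta^{(\lceil k/2\rceil+1)/3}$. Both algorithms calibrate each round's score on the rounds that follow it.

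## 1 Introduction

In each round $t=1,\dots,T$, a learner selects one of $N$ experts, denoted $a(t)$. Each expert $i$ issues a forecast $x_{i,t}\in[-1,1]$ of an outcome $y_t\in\{-1,1\}$ and suffers a loss $\ell_{i,t}=\ell(x_{i,t},y_t)\in[0,1]$. The learner wants to minimize the regret

$$R_T:=\mathbb E\Big[\sum_{t=1}^T\ell_{a(t),t}-\min_i\sum_{t=1}^T\ell_{i,t}\Big].$$

Liu and Helmbold (2020) showed that this can be done without seeing the outcomes. They score each forecast against a reference answer aggregated from peers, with a correction for that answer's error rate. They estimate an unknown constant rate by comparing independent groups of experts, and the estimation errors of all rounds are added to the regret. For arbitrarily changing rates they obtain a competitive ratio.

Many applications lie between a constant rate and an arbitrary one:

- Crowd workers learn, tire and are replaced.
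- Forecasting questions get easier or harder with the season.
- Automated judges are updated from time to time.

We ask how fast the error rates can move before the regret suffers. It is natural to expect that the learner must keep an accurate estimate of the current rates. This turns out to be unnecessary.

**Contributions and Outline:** Suppose there are $k$ groups and the rates move by at most $\delta$ per round. We show that the minimax regret is $\Theta(\sqrt{T\ln N}+T\delta^{\,p})$, with $p$ given in the last two rows below.

| | $k=3$ | $4$ | $5$ | $6$ | general $k$ |
|---|---|---|---|---|---|
| bound from tracking the rates | 1/3 | 1/3 | 1/3 | 1/3 | $1/3$ |
| minimax, rates fixed in advance | 1 | 2 | 2 | 3 | $\lfloor k/2\rfloor$ |
| minimax, rates react to the past | 1 | 1 | 4/3 | 4/3 | $(\lceil k/2\rceil+1)/3$ |

Section 2 states the results and gives a sufficient condition on peer scores. Sections 3 and 4 construct scores that meet it for the two kinds of drift. Section 5 gives the matching lower bounds. The proofs are in the Appendix.

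**Related work:** Conditionally independent annotators go back to Dawid and Skene (1979). Bonald and Combes (2016) track drifting accuracies with error of order $\delta^{1/3}$, and Mazzetto et al. (2025) track them without prior knowledge of the drift. Combining these estimators with the argument of Liu and Helmbold (2020, Section 3.3) gives the first row of the table. We know of no earlier minimax regret bound for drifting peer references. Loss correction with known noise is due to Natarajan et al. (2013). Resler and Mansour (2019) study experts with noisy binary losses, and show that unobserved, varying noise can force linear regret.

Several of our tools have precedents. Recovering a reliability from three pairwise correlations is the method of Bonald and Combes (2017). Egami and Shin (2026) combine several imperfect labels so that the bias contains only products of errors from at least two labels. The second-order case of our Lemma 1(a) rests on the same cancellation, and higher-order bias correction in general was developed by Robins et al. (2008). Cesa-Bianchi et al. (2011) and Neu and Bartók (2013) obtain unbiased or nearly unbiased estimates of nonlinear functions in online learning by resampling the current round, which our learner cannot do. Our lower bounds combine moment matching (Lepski et al., 1999) with the transport construction of Moser (1965).

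## 2 Drift Framework and Main Results

### 2.1 Preliminaries

**Prediction model.** The experts are partitioned into $k$ known groups. Round $t$ proceeds as follows.

- The learner forms a distribution $\pi_t$ from the forecasts of earlier rounds and privately draws $a(t)\sim\pi_t$.
- Nature chooses $y_t$ and, for each group, a joint distribution of its members' forecasts. Nature knows the past and may randomize.
- The groups draw their forecasts independently. The learner sees all forecasts and nothing else.

Dependence within a group is unrestricted. We write $\mathbb E_t$ for expectation given the whole past and nature's move in round $t$. Any loss can be written as $\ell(x,y)=\alpha(x)+\beta(x)y$ with $0\le\alpha\le1$ and $|\beta|\le1/2$. The square loss is $(x-y)^2/4$.

Liu and Helmbold also allow the selection to depend on the current forecasts, although their algorithms do not use this freedom. Our upper bounds hold in either protocol. Our lower bounds are for the protocol above.

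**Peer prediction.** Group $j$ has a *reference answer* $z_{j,t}\in\{-1,1\}$, which is a known function of its forecasts, such as the majority of their signs. Its *reliability* is

$$r_{j,t}:=y_t\,\mathbb E_t[z_{j,t}]=1-2\eta_{j,t},$$

where $\eta_{j,t}$ is its error rate. We assume $r_{j,t}\in[\gamma,1]$ for some $\gamma\in(0,1)$.

**Drift.** Throughout, $\|\cdot\|$ is the maximum norm. Let

$$\Delta_t:=\|r_t-r_{t-1}\|,\qquad V_m:=\sum_{t=2}^T\Delta_t^m .$$

The drift is *oblivious* if the sequence $(r_t)$ is chosen before play begins, and *adaptive* if $r_t$ may depend on the past. In both cases the outcomes and all other features of the forecasts may be chosen adaptively. For the analysis, we continue the game after round $T$ by repeating nature's last move.

Constants $c,C>0$ and $\rho\in(0,1)$, and those in $O(\cdot)$, depend only on $k$ and $\gamma$. They may change from line to line.

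### 2.2 The minimax regret

Two groups are not enough, even without drift. Take two single experts and fair random outcomes. The reliabilities $(1,\gamma)$ and $(\gamma,1)$ then give the same law of observations, so the regret is linear. From now on $k\ge3$, and

$$m:=\lfloor k/2\rfloor,\qquad n:=\lceil k/2\rceil-1 .$$

Part (a) of each theorem holds for every loss, partition and choice of reference answers. Part (b) assumes $N\ge k+2$ and $T\ge\ln N$. It uses the square loss, majority reference answers and one particular partition.

**Theorem 1 (oblivious drift).**

(a) *There is a learner, knowing neither $\gamma$ nor the drift, with $R_T\le C\big(\sqrt{T\ln N}+\mathbb E V_m\big)$ under every oblivious drift.*

(b) *For every $V\in[0,T]$ and every learner, some environment with oblivious drift and all $\Delta_t^m\le V/T$ forces $R_T\ge c\big(\sqrt{T\ln N}+V\big)$.*

**Theorem 2 (adaptive drift).** *Let $\delta\in[0,1]$, and consider adaptive drift with all $\Delta_t\le\delta$.*

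(a) *There is a learner, knowing $\gamma$ and $\delta$, with $R_T\le C\big(\sqrt{T\ln N}+T\delta^{(n+2)/3}\big)$.*

(b) *For every learner, some such environment forces $R_T\ge c\big(\sqrt{T\ln N}+T\delta^{(n+2)/3}\big)$.*

We note three consequences.

- With three groups, $O(\sqrt T)$ abrupt oblivious changes leave the full-information rate $\sqrt{T\ln N}$ intact.
- With four groups, the same is true when the rates move obliviously by $T^{-1/4}$ in every round.
- Adaptive drift has a strictly smaller exponent for every $k\ge4$. The oblivious exponent improves when $k$ becomes even, and the adaptive exponent improves when $k$ becomes odd.

### 2.3 Small bias is sufficient

Both $\pi_t$ and nature's move can depend on past noise. An estimate built from the past therefore need not remain unbiased once we condition on them. Future noise avoids this problem, so we let a round's score be revised as later rounds arrive.

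**Definition 1.** A *revisable score* consists of random vectors $s_t\in\mathbb R^N$ and drafts $s_t^{(d)}$, $d\ge1$, where $s_t^{(d)}$ is computable from the rounds before $t+d$. Put $s_t^{(0)}=0$. The score is *$\kappa$-stable* if there are numbers $\kappa_d$ with $\sum_{d\ge0}\kappa_d\le\kappa$ and

$$\big(\mathbb E\|s_t-s_t^{(d)}\|^2\big)^{1/2}\le\kappa_d\quad\text{for all }t\le T,\ d\ge0 .$$

Its *total bias* is $B:=\sum_{t=1}^T\mathbb E\,\big\|\mathbb E_t[s_t-\ell_t]\big\|$.

Our learner runs exponential weights on the latest drafts:

$$\pi_{i,t}\propto\exp\Big(-\lambda\sum_{\tau<t}s_{i,\tau}^{(t-\tau)}\Big),\qquad\lambda=\sqrt{(\ln N)/T}.$$

**Proposition 3.** *With a $\kappa$-stable score, $R_T\le4(\kappa+1)^2\sqrt{T\ln N}+2B$.*

## 3 Application to Oblivious Drift

### 3.1 Combining the references

If $r_{j,t}$ were known, $\alpha(x_{i,t})+\beta(x_{i,t})z_{j,t}/r_{j,t}$ would be unbiased for every expert $i$ outside group $j$. For the square loss, this is an affine transform of the peer score of Liu and Helmbold. An error in $1/r_{j,t}$ produces a bias of the same order. Using several references reduces this bias.

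For a set $J$ of odd size, let $\mathrm{Maj}_J$ be the multilinear polynomial in $(u_j)_{j\in J}$ that equals the majority function on $\{-1,1\}^J$. With three variables it is $(u_1+u_2+u_3-u_1u_2u_3)/2$. Call a polynomial $P$ *even* if $P(-u)=P(u)$, and *odd* if $P(-u)=-P(u)$. Write $e^S=\prod_{j\in S}e_j$.

**Lemma 1.**

(a) *If $|J|=2d-1$, then $\mathrm{Maj}_J$ is odd, and $\mathrm{Maj}_J(\mathbf 1+e)-1$ contains only monomials of degree at least $d$.*

(b) *For each $S\subseteq[k]$ with $|S|\le n$, there is an even multilinear $Q_S$ on $\mathbb R^k$ such that $Q_S(\mathbf 1+e)-e^S$ contains only monomials of degree at least $n+1$.*

Part (b) will be used in Section 4.

### 3.2 Inverting a reliability by counting ties

For a sequence of signs $\xi_1,\xi_2,\dots$, define

$$H:=\sum_{l\ge0}w_l\,\mathbb 1\{\xi_1+\dots+\xi_{2l}=0\},\qquad w_l:=\prod_{a=0}^{l-1}\frac{4a+1}{4a+2}.$$

The term $l=0$ equals $1$. Let $H^{[l]}$ be the sum of the terms with index at most $l$.

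**Lemma 2.** *Let the $\xi_a$ be independent with means $q_a\in[\gamma^6,1]$. For every $q\in[\gamma^6,1]$,*

$$\big|\mathbb EH-q^{-1/2}\big|\le C\sum_{a\ge1}\rho^a|q_a-q|,\qquad \big(\mathbb E(H-H^{[l]})^2\big)^{1/2}\le C\rho^l .$$

For each group $j$, fix two other groups $j',j''$. To score round $t$, assign to group $j$ the future rounds $\tau_a=t+j+ak$, $a\ge0$. Different groups receive disjoint sets of rounds. Put $\xi_0=(z_{j'}z_{j''})(\tau_0)$ and

$$\xi_a=(z_jz_{j'})(\tau_{3a-2})\cdot(z_jz_{j''})(\tau_{3a-1})\cdot(z_{j'}z_{j''})(\tau_{3a}),\qquad a\ge1,$$

where the argument indicates the round. Define

$$W_{j,t}:=\xi_0\,H(\xi_1,\xi_2,\dots).$$

Without drift, $\mathbb E\xi_0=r_{j'}r_{j''}$ and $\mathbb E\xi_a=(r_jr_{j'}r_{j''})^2$, so $\mathbb EW_{j,t}=1/r_j$ exactly. This estimate is noisy and does not converge as $t$ grows. What matters is that its dependence on distant rounds decays geometrically.

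### 3.3 A peer score and its bias

For expert $i$, choose a set $J$ of $2m-1\le k-1$ groups that excludes the expert's own. Define

$$s_{i,t}:=\alpha(x_{i,t})+\beta(x_{i,t})\,\mathrm{Maj}_J\big((z_{j,t}W_{j,t})_{j\in J}\big).\tag{1}$$

A draft keeps only those terms of each $W_{j,t}$ whose rounds have all been observed.

**Proposition 4.** *Under oblivious drift, the score (1) is $C$-stable and $B\le C\,\mathbb EV_m$.*

Together with Proposition 3, this gives Theorem 1(a).

## 4 Adaptive drift

An adaptive nature can correlate the weights $W_{j,t}$, which destroys the cancellation in (1). We instead start from a rough estimate based on the past, and correct it using the next two rounds.

Let $h=\delta^{1/3}$ and $L=\lceil h^{-2}\rceil$, with $L=\infty$ if $\delta=0$. At round $t$, let $\hat c_{ab}$ be the average of $z_az_b$ over the preceding $\min(L,t-1)$ rounds, clipped to $[\gamma^2,1]$. For $t=1$, set $\hat c_{ab}=1$. Put

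$$\hat r_{j,t}:=\sqrt{\hat c_{jj'}\,\hat c_{jj''}/\hat c_{j'j''}}.$$

The mean of an even polynomial in the references does not depend on the outcome. We can therefore build the correction from even polynomials.

**Lemma 3.** *For each $J\subseteq[k]$ of size $2n-1$, there are even multilinear polynomials $A_S$ such that, on bounded sets,*

$$\mathrm{Maj}_J(u)\Big(1-\sum_{|S|=n}A_S(u)Q_S(u)\Big)=1+O\big(\|u-\mathbf 1\|^{n+2}\big).$$

Choose such a $J$ that excludes the group of expert $i$. For $\tau=t,t+1,t+2$, let $Z_\tau=z_\tau/\hat r_t$, dividing coordinatewise. Define

$$s_{i,t}:=\alpha(x_{i,t})+\beta(x_{i,t})\,\mathrm{Maj}_J(Z_t)\Big(1-\sum_{|S|=n}A_S(Z_{t+1})\,Q_S(Z_{t+2})\Big).\tag{2}$$

The drafts are $0$ for $d\le2$ and $s_t$ for $d\ge3$. The order of the factors matters. The polynomial $Q_S$ vanishes to order $n$ at $\mathbf 1$, and placing it last limits the effect of nature's reactions.

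**Proposition 5.** *If all $\Delta_t\le\delta$, the score (2) is $C$-stable and $B\le C\big(1+T\delta^{(n+2)/3}\big)$.*

Together with Proposition 3, this gives Theorem 2(a).

## 5 Matching lower bounds

Let groups $2,\dots,k$ be single experts, and let group 1 contain everyone else. For each kind of drift we build two environments that favor different experts but give exactly the same law to all observations. Even a procedure that sees all $T$ rounds cannot tell them apart.

**Proposition 6.** *Under the assumptions of Theorem 1(b), constant reliabilities can force regret $c\sqrt{T\ln N}$. Oblivious drift with all $\Delta_t^m\le V/T$ can force regret $cV$.*

An adaptive nature has a stronger strategy. It lets the reliabilities wander by $\delta^{1/3}$, which the learner cannot resolve, and hides a small perturbation in their posterior distribution. After each round it moves them by $O(\delta)$ to erase the evidence that the perturbation would otherwise leave.

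**Proposition 7.** *Under the assumptions of Theorem 2(b), adaptive drift with all $\Delta_t\le\delta$ can force regret $cT\delta^{(n+2)/3}$.*

A maximum of two terms is at least half their sum, so part (b) of both theorems follows.

## 6 Concluding remarks

The regret of learning from peers is governed by the bias of the peer scores, and this bias can be far smaller than the error of any estimate of the error rates. Each additional pair of groups raises the drift exponent by $1$ under oblivious drift and by $1/3$ under adaptive drift.

Our bounds are tight in $T$, $N$ and the drift. We have not optimized the constants, which deteriorate quickly as $k$ grows or $\gamma$ shrinks. Our model also counts a difference between the error rates on the two outcomes as drift. The case of two separately drifting class-dependent rates remains open, as does the minimax regret when the learner may inspect the current forecasts before selecting.

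## Appendix

### Summary of notation

| Symbol | Meaning |
|---|---|
| $x_{i,t}$, $y_t$ | forecast and hidden outcome |
| $\alpha,\beta$ | parts of the loss $\ell(x,y)=\alpha(x)+\beta(x)y$ |
| $z_{j,t}$, $r_{j,t}$ | reference answer of group $j$ and its reliability |
| $\Delta_t$, $V_m$ | one-step drift and its $m$-th power variation |
| $m$, $n$ | $\lfloor k/2\rfloor$ and $\lceil k/2\rceil-1$ |
| $s_t$, $s_t^{(d)}$, $B$ | score, draft and total bias |

### Proof for Proposition 3

Write $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$. Take any real vectors $v_t$ and any $\mu>0$, and let $q_t\propto\exp(-\mu\sum_{\tau<t}v_\tau)$. The usual analysis of exponential weights by Hoeffding's lemma (Cesa-Bianchi and Lugosi, 2006, proof of Theorem 2.2) gives the pathwise bound

$$\sum_t\langle q_t,v_t\rangle-\min_i\sum_tv_{i,t}\le\frac{\ln N}{\mu}+\frac\mu2\sum_t\|v_t\|^2.\tag{3}$$

Suppose the $v_t$ are martingale differences with $\|v_t\|_*\le a$. Applying (3) to $-v_t$, taking expectations and optimizing $\mu$ gives

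$$\mathbb E\max_i\sum_tv_{i,t}\le a\sqrt{2T\ln N}.\tag{4}$$

**Step 1: regret in the scores.** Apply (3) with $v_t=s_t$ and $\mu=\lambda$. The derivative of the softmax map at $q$ in direction $v$ has coordinates $q_i(v_i-\langle q,v\rangle)$, so its $\ell_1$ norm is at most $2\|v\|$. Hence

$$\|\pi_t-q_t\|_1\le2\lambda\sum_{d=1}^{t-1}\|s_{t-d}-s_{t-d}^{(d)}\|.$$

Since $\|s_t\|_*\le\kappa_0$, Cauchy–Schwarz gives $\mathbb E|\langle\pi_t-q_t,s_t\rangle|\le2\lambda\kappa^2$. Therefore

$$\mathbb E\Big[\sum_t\langle\pi_t,s_t\rangle-\min_i\sum_ts_{i,t}\Big]\le\big(1+\tfrac52\kappa^2\big)\sqrt{T\ln N}.$$

**Step 2: the best expert.** Let $X_t=s_t-\ell_t$. In $L^2$,

$$X_t=\mathbb E_tX_t+\sum_{d\ge0}M_{t,d},\qquad M_{t,d}:=\mathbb E_{t+d+1}X_t-\mathbb E_{t+d}X_t .$$

For $d\ge1$, the vector $s_t^{(d)}-\ell_t$ is determined before round $t+d$, so $\|M_{t,d}\|_*\le2\kappa_d$. Also $\|M_{t,0}\|_*\le2(\kappa_0+1)$. For each fixed $d$, the $M_{t,d}$ are martingale differences in $t$. Summing (4) over $d$ gives

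$$\mathbb E\Big[\min_i\sum_ts_{i,t}-\min_i\sum_t\ell_{i,t}\Big]\le\mathbb E\max_i\sum_tX_{i,t}\le B+2(\kappa+1)\sqrt{2T\ln N}.$$

**Step 3: the learner.** Since $\pi_t$ is determined before round $t$, we have $\mathbb E\sum_t\langle\pi_t,\ell_t-s_t\rangle\le B$. Adding the three bounds proves the claim. ∎

### Proof for Lemma 1

Write a multilinear polynomial as $P(\mathbf 1+e)=\sum_Sp_Se^S$. Its value at the vertex of the cube with minus signs on $U$ is $\sum_{S\subseteq U}(-2)^{|S|}p_S$. This system is triangular. So if two multilinear polynomials agree on all vertices with at most $d$ minus signs, their coefficients $p_S$ agree for all $|S|\le d$.

(a) Majority is odd on the cube, so its unique multilinear extension is odd. It agrees with the constant $1$ on all vertices with at most $d-1$ minus signs.

(b) On vertices $u$ with at most $n$ minus signs, set $Q_S(u)=Q_S(-u)=\prod_{j\in S}(u_j-1)$. This is consistent because $-u$ has at least $k-n\ge n+1$ minus signs. Set $Q_S=0$ on the remaining vertices and extend multilinearly. ∎

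### Proof for Lemma 2

If all $q_a=q$, a tie at time $2l$ has probability

$$\binom{2l}{l}4^{-l}(1-q^2)^l=(1-q^2)^l\prod_{a<l}\frac{a+1/2}{a+1}.$$

The binomial series then gives

$$\mathbb EH=\sum_{l\ge0}(1-q^2)^l\prod_{a<l}\frac{a+1/4}{a+1}=(q^2)^{-1/4}=q^{-1/2}.$$

For general means in $[\gamma^6,1]$, Hoeffding's inequality shows that a sum of $d$ of the signs is at most $1$ with probability at most $C\rho^d$.

The probability of a tie at time $2l$ is multilinear in $q_1,\dots,q_{2l}$. Its derivative in $q_a$ is $\frac12[\mathbb P(\Sigma=-1)-\mathbb P(\Sigma=1)]$, where $\Sigma$ is the sum of the other $2l-1$ signs. This is at most $C\rho^{2l}$ in absolute value. Apply the mean value theorem to each term of $\mathbb EH$, use $w_l\le1$, and sum over $l\ge a/2$. This gives the first claim.

The indicator of a tie at time $2l$ has $L^2$ norm at most $C\rho^l$. The triangle inequality gives the second claim. ∎

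### Proof for Proposition 4

Condition on the sequence $(r_t)$.

**Step 1: independence.** Given nature's move in round $\tau$ and everything before it, the signs $y_\tau z_{j,\tau}$ are independent with the deterministic means $r_{j,\tau}$. By induction, all such signs with $\tau>t$ are mutually independent, and independent of everything through round $t$.

Each product $z_{a,\tau}z_{b,\tau}$ is a product of two of these signs, and the $W_{j,t}$ use disjoint sets of rounds. Thus, under $\mathbb E_t$, the $k$ forecast vectors of round $t$ and the $k$ weights $W_{j,t}$ are mutually independent. Moreover, $\mathbb E_tW_{j,t}=\mathbb EW_{j,t}$.

**Step 2: bias.** Let $q=(r_{j,t}r_{j',t}r_{j'',t})^2$. The sign $\xi_0$ uses a round no later than $t+k$, and for $a\ge1$ the sign $\xi_a$ uses rounds no later than $t+4ak$. Hence

$$|\mathbb E\xi_0-r_{j',t}r_{j'',t}|\le2\sum_{d=1}^{k}\Delta_{t+d},\qquad|\mathbb E\xi_a-q|\le6\sum_{d=1}^{4ak}\Delta_{t+d}.$$

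Put $e_j=r_{j,t}\mathbb EW_{j,t}-1$. Since $\mathbb EW_{j,t}=\mathbb E\xi_0\cdot\mathbb EH$, Lemma 2 gives, with a larger $\rho<1$,

$$\|e\|\le C\sum_{d\ge1}\rho^d\Delta_{t+d}\le C.$$

By Step 1, multilinearity and oddness,

$$\mathbb E_t[s_{i,t}-\ell_{i,t}]=y_t\,\mathbb E_t[\beta(x_{i,t})]\,\big(\mathrm{Maj}_J(\mathbf 1+e)-1\big).$$

By Lemma 1(a) and Jensen's inequality, the absolute value is at most $C\|e\|^m\le C\sum_{d\ge1}\rho^d\Delta_{t+d}^m$. Summing over $t$ gives $B\le CV_m$, because there is no drift after round $T$.

**Step 3: stability.** By Lemma 2, each $W_{j,t}$ and each of its drafts has $L^2$ norm at most $C$. The $d$-th draft is within $C\rho^d$ of $W_{j,t}$ in $L^2$.

In a product of weights of distinct groups, replace the factors by their drafts one at a time. By independence the $L^2$ norms multiply, so the product changes by at most $C\rho^d$ in $L^2$. All $N$ scores are combinations, with bounded coefficients, of the same $2^k$ products. We may therefore take $\kappa_d=C\rho^d$. ∎

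### Proof for Lemma 3

Put $u=\mathbf 1+e$. By Lemma 1(a), $\mathrm{Maj}_J=1+M$ with $M=\sum_{|S|\ge n}a_Se^S$. Let $Q=\sum_{|S|=n}a_SQ_S$. Then

$$(1+M)(1-Q)-1=(M-Q)-MQ .$$

Every monomial on the right has degree at least $n+1$, and is divisible by some $e^S$ with $|S|=n$. The part of degree $n+1$ can thus be written as $\sum_{j}\sum_{|S|=n}c_{j,S}\,e_je^S$.

Take $A_S=a_S+\sum_jc_{j,S}Q_{\{j\}}$, which is even and multilinear. Since

$$(1+M)\,Q_{\{j\}}Q_S=e_je^S+O(\|e\|^{n+2}),$$

the added terms cancel the part of degree $n+1$. ∎

### Proof for Proposition 5

Since $\hat r_{j,t}\in[\gamma^2,1/\gamma]$, the scores are bounded by $C$. The drafts are exact for $d\ge3$, so the score is $C$-stable. Let $u_\tau=r_\tau/\hat r_t$ for $\tau=t,t+1,t+2$, and let $E_t=\|u_t-\mathbf 1\|\le C$.

**Step 1: the rough estimate.** Let $t\ge2$ and $L_t=\min(L,t-1)$. For $a\ne b$, the variables $z_{a,\tau}z_{b,\tau}-r_{a,\tau}r_{b,\tau}$ are bounded martingale differences. By Azuma's inequality, their average over the window has $L^{n+2}$ norm at most $CL_t^{-1/2}$. Within the window,

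$$|r_{a,\tau}r_{b,\tau}-r_{a,t}r_{b,t}|\le2\delta L_t\le4h .$$

Clipping does not increase the error. The formula for $\hat r_{j,t}$ is Lipschitz on $[\gamma^2,1]^3$ and returns $r_{j,t}$ at the true correlations. As $n+2\ge3$,

$$\sum_{t=1}^T\mathbb E\,E_t^{\,n+2}\le C+C\sum_{t=2}^T\big((t-1)^{-3/2}+h^{n+2}\big)\le C(1+Th^{n+2}).\tag{5}$$

**Step 2: bias.** For an even multilinear $P$ we have $\mathbb E_\tau P(Z_\tau)=P(y_\tau u_\tau)=P(u_\tau)$. We take the conditional expectations in (2) backwards in time. All factors are bounded.

First, $\mathbb E_{t+2}$ replaces $Q_S(Z_{t+2})$ by $Q_S(u_{t+2})$. The gradient of $Q_S$ is $O(\|u-\mathbf 1\|^{n-1})$, so on every path

$$Q_S(u_{t+2})=Q_S(u_t)+O\big(\delta(E_t+\delta)^{n-1}\big).$$

Next, $\mathbb E_{t+1}$ replaces $A_S(Z_{t+1})Q_S(u_t)$ by

$$A_S(u_{t+1})Q_S(u_t)=A_S(u_t)Q_S(u_t)+O(\delta E_t^{\,n}).$$

Finally, $J$ excludes the expert's own group, so

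$$\mathbb E_t[\beta(x_{i,t})\mathrm{Maj}_J(Z_t)]=y_t\,\mathbb E_t[\beta(x_{i,t})]\,\mathrm{Maj}_J(u_t).$$

Lemma 3 and $\delta=h^3$ now give

$$\|\mathbb E_t[s_t-\ell_t]\|\le C\big(E_t^{\,n+2}+h^3(E_t+h)^{n-1}\big)\le C\big(E_t^{\,n+2}+h^{n+2}\big).$$

Summing over $t$ and using (5) proves the claim. ∎

### Common setup for the lower bounds

The outcomes are independent fair signs. For $j\ge2$, the expert in group $j$ forecasts $z_{j,t}$. Put

$$r_0=\frac{1+\gamma}2,\qquad b=\frac{1-r_0}2,$$

so that $r_0-2b=\gamma$ and $r_0+2b=1$. A forecast that is a sign with reliability $r$ has expected square loss $(1-r)/2$.

Integrals over $\epsilon\in[-1,1]^k$, and densities, refer to the uniform probability measure. For $0<h\le b$ and $S\subseteq[k]$, define

$$K_{S,h}(\epsilon):=\prod_{j\in S}\big(1-6r_0\epsilon_j/h\big).$$

Then $|K_{S,h}|\le(7/h)^{|S|}$. Since $\int\epsilon_j=0$ and $\int\epsilon_j^2=1/3$,

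$$\int K_{S,h}(\epsilon)\prod_{j\in U}(r_0+h\epsilon_j)=(-1)^{|U\cap S|}\,r_0^{|U|}\qquad\text{for all }U\subseteq[k].\tag{6}$$

Suppose two environments, $+$ and $-$, give the same law to the sequence of forecasts. Let $\bar\ell^\pm_{i,t}$ be the expected loss of expert $i$ in round $t$, given the earlier forecasts. Suppose also that

$$\bar\ell^+_{i,t}+\bar\ell^-_{i,t}\ge\bar\ell^+_{1,t}+\bar\ell^-_{2,t}+g_t\quad\text{for every }i,\tag{7}$$

where $g_t$ is a function of the earlier forecasts. The learner's history and choice have the same joint law in both environments. Compare it with expert 1 in environment $+$ and with expert 2 in environment $-$. The two regrets sum to at least $\sum_t\mathbb Eg_t$, so one of them is at least $\frac12\sum_t\mathbb Eg_t$.

### Proof for Proposition 6

**Step 1: the environments.** Assume $V>0$. Let $h=b(V/T)^{1/m}$ and $\mu=(h/7)^m$. Split $\{2,\dots,k\}$ into sets $S,S'$ of size at most $m$. Draw in advance an independent uniform $\epsilon$ for each round, and set $r_j=r_0+h\epsilon_j$ for $j\ge2$.

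In each round, group 1 behaves as follows.

- With probability $1-b$, all its members forecast $y$.
- With probability $b$ the round is *flagged*. Experts 1 and 2 forecast $\sigma y$ and $-\sigma y$, and the other members forecast a common independent fair sign.

In environment $\pm$, the sign $\sigma$ has conditional mean

$$\mathbb E[\sigma\mid\epsilon]=\pm\frac\mu2\big(K_{S,h}+K_{S',h}\big)(\epsilon)\in[-1,1].$$

On a flagged round, the majority of group 1 is the fair sign. Its reliability is therefore the constant $1-b$. Hence $\Delta_t\le2h$ and $\Delta_t^m\le V/T$.

**Step 2: the observations agree.** The rounds are independent, and unflagged rounds do not involve $\sigma$. On a flagged round, the law of $(\sigma y,z_2,\dots,z_k)$ is determined by the moments $\mathbb E[(\sigma y)^a\prod_{j\in U}z_j]$ with $a\in\{0,1\}$.

These moments vanish when $a+|U|$ is odd, since $y$ is fair. They do not involve $\sigma$ when $a=0$. When $a=1$ and $|U|$ is odd, (6) shows that they equal

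$$\pm\frac\mu2\,r_0^{|U|}\big((-1)^{|U\cap S|}+(-1)^{|U\cap S'|}\big)=0 .$$

**Step 3: the losses differ.** We have $\mathbb E\sigma=\pm\mu$. So experts 1 and 2 have expected losses $b(1\mp\mu)/2$ and $b(1\pm\mu)/2$. Every other expert has expected loss at least $b/2$. Thus (7) holds with $g_t=b\mu$, and the regret is at least $Tb\mu/2\ge cV$.

**Step 4: no drift.** Now take $r_j=r_0$ for $j\ge2$. Replace experts 1 and 2 by $\nu=\lfloor(N-k)/2\rfloor\ge1$ opposing pairs with independent fair signs $\sigma_{a,t}$. At least one other member of group 1 remains, so its reliability is still $1-b$.

Every selection has expected loss at least $b/2$. By Jensen's inequality over the flags,

$$R_T\ge\frac12\,\mathbb E\max_{a\le\nu}\Big|\sum_{t\text{ flagged}}\sigma_{a,t}\Big|\ge\frac b2\,\mathbb E\max_{a\le\nu}\Big|\sum_{t=1}^T\sigma_{a,t}\Big|.$$

By the standard lower bound for maxima of independent simple random walks, the last expectation is at least $c\min\{T,\sqrt{T\ln(2\nu)}\}$. This is at least $c\sqrt{T\ln N}$, because $\ln(2\nu)\ge c\ln N$ and $T\ge\ln N$. ∎

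### Proof for Proposition 7

We need the following form of Moser's construction; see also García Trillos and Slepčev (2015). It is proved below.

**Lemma 4.** *Let $f,g\ge1/4$ be polynomial probability densities on $[-1,1]^k$. There is a continuous map $\Phi$ of the cube to itself that carries $f$ to $g$ and satisfies $\|\Phi(\epsilon)-\epsilon\|\le16\sup|f-g|$ for all $\epsilon$.*

Assume $\delta>0$. We fix a small constant $\zeta\in(0,1)$ in Step 1, and then a sufficiently small constant $h_0\le\min(\zeta/2,\,3b^2/4)$. Let $0<h\le h_0$ and $L=\lfloor\zeta h^{-2}\rfloor$. Then $1/L\le2h^2/\zeta\le h$.

Divide time into independent blocks of $2L$ rounds, indexed within a block by $t=0,\dots,2L-1$. The reliabilities are

$$r_t=r_0\mathbf 1+h_t\epsilon_t,\qquad h_t=h\min(t,2L-t)/L,$$

where $\epsilon_t\in[-1,1]^k$ is a hidden state. Each block starts with a fresh uniform $\epsilon_0$. Given reliabilities $r$, the references have law

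$$\Lambda(z\mid r)=\frac12\sum_{y=\pm1}\prod_{j=1}^k\frac{1+yz_jr_j}2 .$$

This is an even multilinear polynomial in $r$, and it is at least $c$ on $[r_0-b,r_0+b]^k$. Write $\Lambda_t(\epsilon)=\Lambda(z_t\mid r_0\mathbf 1+h_t\epsilon)$.

**Step 1: a null process.** First keep the state fixed throughout the block. Its posterior density before round $t$ is given by

$$f_0=1,\qquad f_{t+1}=f_t\Lambda_t/P_t,\qquad P_t=\int f_t\Lambda_t .$$

Each $f_t$ is a polynomial in $\epsilon$ determined by the observed references. Put $\theta_t=\max(\min f_t-\tfrac12,\,0)\in[0,\tfrac12]$. Since $\Lambda_t$ varies by $O(h)$ over the cube and $\min f_t\le1$,

$$|\Lambda_t/P_t-1|\le Ch,\qquad|\theta_{t+1}-\theta_t|\le|\min f_{t+1}-\min f_t|\le Ch.\tag{8}$$

We claim that $\mathbb E\theta_t\ge1/4$. Let $\phi(z)=\nabla_r\ln\Lambda(z\mid r_0\mathbf 1)$. Uniformly in $\epsilon$,

$$\nabla\ln f_t(\epsilon)=\sum_{\tau<t}h_\tau\phi(z_\tau)+O(Lh^2).$$

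Given the state, the vectors $\phi(z_\tau)$ are independent and bounded. Their means are $O(h)$, because $\phi$ has mean zero under $\Lambda(\cdot\mid r_0\mathbf 1)$. Hence

$$\mathbb E\sup_\epsilon\|\nabla\ln f_t\|\le C\big(Lh^2+h\sqrt L\big)\le C\sqrt\zeta,$$

with $C$ independent of $\zeta$. As $\max f_t\ge1$, we have $\min f_t\ge1-C\sup_\epsilon\|\nabla\ln f_t\|$. So $\mathbb E\theta_t\ge\frac12-C\sqrt\zeta$, and we fix $\zeta$ to make this at least $1/4$.

Incidentally, this shows that $f_t>1/2$ everywhere with probability at least $1/2$. Every estimate of $r_{1,t}$ from earlier rounds thus has expected error at least $h_t/8$, although the steps are $O(h^3)$. This is the $\delta^{1/3}$ limit on tracking mentioned in the abstract.

**Step 2: a perturbation.** Split $[k]$ into sets $S,S'$ of size at most $n+1$, with $1\in S'$. Define

$$D_t=\theta_t\,h_t^{\,n+2}\big(K_{S,h_t}-K_{S',h_t}\big).$$

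This equals $\theta_th_t$ times a fixed polynomial in $(h_t,\epsilon)$, and we take it to be $0$ when $h_t=0$. By (8) and $|h_{t+1}-h_t|\le h/L\le h^2$,

$$|D_t|\le Ch,\qquad|D_{t+1}-D_t|\le Ch^2.\tag{9}$$

If $|U|$ is even, then $|U\cap S|$ and $|U\cap S'|$ have the same parity. So (6) gives

$$\int D_t=0,\qquad\int D_t\Lambda_t=0,\qquad\int D_t\,(r_0+h_t\epsilon_1)=2r_0\theta_th_t^{\,n+2}=:\mu_t,\tag{10}$$

where $\epsilon_1$ is the first coordinate. The functions $f_t\pm D_t$ are probability densities, because $D_t=0$ unless $f_t>1/2$ everywhere.

**Step 3: the two environments.** In environment $\pm$, nature maintains the following invariant: *given the earlier references, the state in round $t$ has density $f_t\pm D_t$.* This holds at $t=0$.

Suppose it holds at $t$. By (10), the conditional probability of $z_t$ is $\int(f_t\pm D_t)\Lambda_t=P_t$, as in the null process. After $z_t$ is observed, the state has density

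$$f_{t+1}\pm D_t\Lambda_t/P_t .$$

By (8) and (9), this is uniformly within $Ch^2$ of the target $f_{t+1}\pm D_{t+1}$.

If $\theta_t=\theta_{t+1}=0$, the two densities coincide and nature leaves the state alone. Otherwise $f_{t+1}\ge\frac12-Ch$, so both densities are at least $1/4$. Nature then applies the map of Lemma 4, which depends only on the observed references and the sign $\pm$. This restores the invariant and moves the state by at most $Ch^2$.

The references therefore have the null law in both environments. On every path,

$$\Delta_{t+1}\le h/L+Ch^3\le C_1h^3 .$$

This also holds across block boundaries, where $h_t=0$. Choose $h=\min\{h_0,(\delta/C_1)^{1/3}\}$. Then all $\Delta_t\le\delta$, and $h\ge c\,\delta^{1/3}$.

**Step 4: the experts.** Let $\bar r_t=\int f_t\,(r_0+h_t\epsilon_1)$, which is a function of the earlier references. Experts 1 and 2 forecast $(\bar r_t+b)z_{1,t}$ and $(\bar r_t-b)z_{1,t}$. The rest of group 1 forecast $z_{1,t}$. Both multipliers lie in $(0,1]$, so the group's majority is $z_{1,t}$. The forecasts have the same law in the two environments.

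By (10), the mean of $y_tz_{1,t}$ given the earlier forecasts is $\bar r_t\pm\mu_t$. A forecast $wz_{1,t}$ thus has conditional expected loss

$$\tfrac14\big(1-\bar r_t^2+(w-\bar r_t)^2\big)\mp\tfrac12w\mu_t .$$

Put $G_t=(1-\bar r_t^2+b^2)/2$. Then $\bar\ell^+_{i,t}+\bar\ell^-_{i,t}=G_t$ for $i=1,2$, while $\bar\ell^+_{1,t}+\bar\ell^-_{2,t}=G_t-b\mu_t$.

Every other expert forecasts a sign with reliability at most $r_0+h$, so its two losses sum to at least $2b-h$. Since $\bar r_t\ge1-2b-h$ and $h\le3b^2/4$,

$$G_t\le2b-\tfrac32b^2+h\le2b-h .$$

Hence (7) holds with $g_t=b\mu_t\ge0$.

In at least half the rounds of a full block, $h_t\ge h/2$, and Step 1 then gives $\mathbb Eg_t\ge ch^{n+2}$. If $T\ge2L$, the full blocks cover at least half of the rounds, so one environment forces regret $cTh^{n+2}\ge cT\delta^{(n+2)/3}$. If $T<2L$, then $Th^{n+2}\le2$, and the claim follows from the bound $c\sqrt{T\ln N}$ in Proposition 6. ∎

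### Proof for Lemma 4

Let $\varphi_j$ be the average of $f-g$ over the first $j$ coordinates, so that $\varphi_0=f-g$ and $\varphi_k=0$. Let $v_j$ be the antiderivative of $\varphi_{j-1}-\varphi_j$ in the $j$-th coordinate that vanishes at $\epsilon_j=-1$. It also vanishes at $\epsilon_j=1$. Moreover,

$$\operatorname{div}v=f-g,\qquad\|v\|\le4\sup|f-g| .$$

For $s\in[0,1]$, the densities $\varrho_s=(1-s)f+sg\ge1/4$ satisfy the continuity equation

$$\partial_s\varrho_s+\operatorname{div}\big(\varrho_s\cdot v/\varrho_s\big)=0 .$$

The field $v/\varrho_s$ is smooth and tangent to every face of the cube. Its flow therefore preserves the cube and carries $f$ to $g$ at time $1$. Its speed is at most $16\sup|f-g|$, which bounds the displacement. ∎
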